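# Dynamic Mean Shift with Variable Bandwidth Matrices: A Convergence Criterion and Samples That Escape to Infinity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dynamic (or blurring) mean shift replaces the sample set by the shifted set at every iteration. With a Gaussian kernel of fixed bandwidth, any finite sample set shrinks to a point. The mean shift vector, however, is also defined when each sample carries its own bandwidth matrix. We determine which families of such matrices are safe, assuming that the kernel is Gaussian and that each sample keeps its matrix throughout. All finite weighted sample sets converge if and only if one linear change of coordinates makes every matrix in the family diagonal. For any other family, however close to the identity, some weighted sample set is a *glider*: it moves off to infinity as a rigid body at constant speed. For suitably elongated kernels, gliders can be stable and small. An open set of positions and bandwidths escapes with three unweighted samples in every dimension $d\ge3$, which is the least possible number, and with four in the plane. With four samples in $\mathbb R^3$, the determinant of the sample covariance can grow quadratically with the number of iterations.

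## 1 Introduction

Mean shift [2, 3] finds the modes of a kernel density estimate by repeatedly moving a point to a weighted mean of the samples. In the standard algorithm (SMS), the samples stay where they are. In *dynamic* mean shift (DMS), studied by Zhang, Kwok and Tang [1] and also known as blurring mean shift, the samples move as well. It was shown in [1] that a Gaussian population then shrinks to its mean, that the determinant of its covariance decreases to zero, and that the convergence is superlinear.

Much more is now known. Cheng [3] had already proved that a finite sample set collapses to one point if the kernel is positive. Carreira-Perpiñán [4] showed that the order of convergence is three for Gaussian data. Chen [5] proved convergence for weights that decrease with distance. Yamasaki and Tanaka [6] obtained convergence rates for a wide class of kernels, including cubic rates for finite sets under additional assumptions. In all these results, the samples share one kernel.

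However, the mean shift vector in [1, Eq. (1)] is written with a separate bandwidth matrix $H_i$ for each sample, following [7]. Such matrices are used in practice to fit elongated clusters [8, 9]. They cause no instability in SMS, which remains an EM algorithm [10]. The analysis of DMS in [1] sets them all equal. This leaves a natural question: *for which bandwidth matrices does DMS still shrink the samples?*

In this paper, we answer the question for the Gaussian kernel. Call a family of bandwidth matrices *aligned* if one linear change of coordinates makes all of them diagonal. We prove the following.

- For an aligned family, every finite weighted sample set collapses to a point, with order at least three. For every other family, some weighted sample set is translated by the same nonzero vector at each iteration (Theorem 1).
- For suitable bandwidths, the escape is stable under perturbation of both the positions and the bandwidths. Three unweighted samples suffice in dimension $d\ge3$, and four suffice in the plane (Theorem 2).
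- For an open set of four-sample inputs in $\mathbb R^3$, the covariance determinant grows like $t^2$ in the iteration number $t$ (Corollary 1).

To our knowledge, neither the criterion nor the divergence has been reported. Several related facts are known. The modes of a mixture with unequal covariances can lie outside the convex hull of the means [11], although they stay in a compact set [12]. Matrix-weighted consensus converges under natural conditions on undirected graphs [13], where the interactions are reciprocal. Non-reciprocal interactions sustain motion in cyclic pursuit [14] and in many physical and artificial-life models [15, 16]. In those models the asymmetry is prescribed directly. Here it has to arise from positive definite Gaussian kernels, with every sample taking an ascent step on the same density. Our construction also borrows the commutator maneuver of geometric control [17].

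Section 2 recalls mean shift with variable bandwidths. Section 3 introduces its dynamic version and treats aligned families. The criterion is proved in Section 4, and the stable examples are given in Section 5. Section 6 concludes.

## 2 Standard Mean Shift with Variable Bandwidths

Transposition is denoted by a prime, the determinant by $|A|$, and the Euclidean norm by $\|u\|$. We write $\|u\|_A^2=u'Au$.

Let $x_1,\dots,x_n\in\mathbb R^d$ be samples with weights $w_j>0$ and symmetric positive definite bandwidth matrices $H_j$. The set is *unweighted* if all $w_j=1$. Put
$$A_j=H_j^{-1},\qquad m_j=w_j|H_j|^{-1/2},\qquad k_j(x)=m_j\exp\big(-\tfrac12\|x-x_j\|_{A_j}^2\big).$$
We call $m_j$ the *mass* of sample $j$. The density estimate is proportional to $\sum_jk_j(x)$, and one mean shift step sends $x$ to
$$\Big(\sum_jk_j(x)A_j\Big)^{-1}\sum_jk_j(x)A_jx_j. \tag{1}$$
Equivalently, the new point minimizes $y\mapsto\sum_jk_j(x)\|y-x_j\|^2_{A_j}$.

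The point (1) belongs to the image of the probability simplex under the continuous map $\alpha\mapsto(\sum\alpha_jA_j)^{-1}\sum\alpha_jA_jx_j$. This is the ridgeline manifold of [12]. Since it is compact, every SMS trajectory is bounded, whatever the bandwidths.

## 3 Dynamic Mean Shift with Variable Bandwidths

DMS applies (1) to all samples at once, and uses the result as the next sample set. Each sample keeps its weight and its bandwidth. With $k_{ij}=k_j(x_i)$, one iteration is
$$x_i^+=\Big(\sum_jk_{ij}A_j\Big)^{-1}\sum_jk_{ij}A_jx_j,\qquad i=1,\dots,n. \tag{2}$$
The position after $t$ iterations is denoted by $x_i^{(t)}$. The iteration commutes with translations. It also commutes with the change of coordinates $x_j\mapsto Lx_j$, $H_j\mapsto LH_jL'$, for any invertible $L$.

A *glider* is a sample set with $x_i^+=x_i+v$ for all $i$ and some $v\ne0$. It satisfies $x_i^{(t)}=x_i+tv$ for all $t$. By (2), the condition is
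$$\sum_jk_{ij}A_j(x_j-x_i-v)=0,\qquad i=1,\dots,n. \tag{3}$$

### 3.1 Aligned Bandwidths

A family $\mathcal H$ of positive definite matrices is *aligned* if there is an invertible $L$ such that $LHL'$ is diagonal for every $H\in\mathcal H$. The following standard fact gives a test.

**Lemma 1.** *$\mathcal H$ is aligned if and only if $H_aH_b^{-1}H_c$ is symmetric for all $H_a,H_b,H_c\in\mathcal H$. If $\mathcal H$ is not aligned, then in suitable coordinates it contains $I$, $B^{-1}$ and $C^{-1}$ with $BC\neq CB$.*

*Proof.* The symmetry condition is invariant under changes of coordinates, and it holds for diagonal matrices. Choose coordinates in which one member of $\mathcal H$ is $I$. If all members commute, they have a common orthonormal eigenbasis, and $\mathcal H$ is aligned. Otherwise two members $B^{-1},C^{-1}$ do not commute, and $B^{-1}I^{-1}C^{-1}$ is not symmetric. □

***Remark*:** Diagonal matrices are aligned. This covers the bandwidths $h_i^2I$ used for the representative samples in [1]. Any two matrices are also aligned. For $d\ge2$, almost every triple is not.

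### 3.2 Shrinking of the Samples

Let $\Delta$ be the diameter of the sample set. The first proposition extends the cubic estimate for a fixed bandwidth [4, 6] to arbitrary bandwidths.

**Proposition 1.** *There is a constant $c$, depending only on the weights and bandwidths, such that $\Delta^+\le c\Delta^3$.*

*Proof.* Let $\bar x=(\sum m_jA_j)^{-1}\sum m_jA_jx_j$. Then
$$x_i^+-\bar x=\Big(\sum_jk_{ij}A_j\Big)^{-1}\sum_j(k_{ij}-m_j)A_j(x_j-\bar x).$$
The inverse is bounded because $\sum_jk_{ij}A_j\succeq m_iA_i$. Also, $k_{ij}-m_j=O(\Delta^2)$ and $x_j-\bar x=O(\Delta)$. □

The second proposition is Cheng's argument [3], applied to one coordinate at a time.

**Proposition 2.** *If the bandwidths are aligned, all samples converge to one point.*

*Proof.* We may assume that every $A_j$ is diagonal. The $r$th coordinate of $x_i^+$ is then a convex combination of the $r$th coordinates of the samples, with coefficients proportional to $k_{ij}(A_j)_{rr}$. Hence the bounding boxes of the successive sample sets are nested. All coefficients therefore stay above some $c_0>0$, and each side of the box shrinks by a factor of at most $1-c_0$ per iteration. □

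***Remark*:** By Proposition 1, a sample set of small diameter collapses for any bandwidths. The failure described next cannot be detected by a local analysis of the convergence rate.

## 4 Convergence Properties for General Bandwidths

We now build a glider from any non-aligned family. It consists of one very heavy sample and a long closed chain of lighter samples attached to it.

The samples are far apart, so each is attracted essentially only by its two neighbors. If all bandwidths are $I$, the attraction is reciprocal, and a chain in equilibrium is straight. A sample with another bandwidth can be made to pull on only one of its neighbors, and this bends the chain. Non-commuting bandwidths allow the bends to add up to a full turn. The two ends of the chain then exert a nonzero net force on the heavy sample.

Section 4.1 constructs the chain. Section 4.2 turns it into an exact solution of (3).

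### 4.1 A Closed Chain

Let $B,C$ be positive definite matrices that do not commute and have no common invariant subspace other than $0$ and $\mathbb R^d$. The matrix $J=BC-CB$ is antisymmetric and nonzero. So there are orthonormal vectors $e,f$ and a number $\omega>0$ with $Je=\omega f$ and $Jf=-\omega e$. Put
$$e(\theta)=e\cos\theta+f\sin\theta=\exp(\theta J/\omega)\,e.$$

We consider closed polygons with vertices $y_i$ and edges $u_i=y_{i+1}-y_i$, where $i$ is taken modulo $N$. Each edge has a number $\tau_i>0$ and a *tension* $p_i=\tau_iu_i$.

Some vertices are *marked*. A marked vertex $j$ has a matrix $D_j\in\{B,C\}$, a number $\varepsilon_j>0$, and a *target* $t(j)\in\{j-1,j+1\}$. Its other neighbor is denoted by $\bar t(j)$. Define
$$q_j(u)=u'(D_j-I)u,\qquad E_{ij}=\begin{cases}I+\varepsilon_jD_j&\text{if $j$ is marked and }t(j)=i,\\ I&\text{otherwise.}\end{cases}$$

**Lemma 2.** *For every $\eta>0$ and every positive integer $T$, there are such a polygon, with $N>2T$ odd, and real numbers $\ell_i$, with the following properties.*

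1. *For all $i$, we have $\|u_i-e(2\pi i/N)\|\le\eta$, $\ |\ell_i-\frac14|\le\eta$, and $\ell_i+\ell_{i+1}=\frac12\|u_i\|^2$.*
2. *The first $T$ edges equal one unit vector, and so do the last $T$. Vertices within $T$ steps of vertex $0$ are unmarked and have $\ell_i=\frac14$.*
3. *$E_{i,i+1}p_i=E_{i,i-1}p_{i-1}$ for every $i\ne0$.*
4. *$q_j(y_{\bar t(j)}-y_j)>q_j(y_{t(j)}-y_j)$ for every marked $j$.*
5. *The tensions span $\mathbb R^d$, and $p_0\ne p_{N-1}$.*

*Proof.* Fix a small $\gamma>0$, let $M$ be a large integer, and put
$$\varepsilon=\sqrt{\pi/(\omega M)},\qquad L=\lfloor\gamma M\rfloor.$$
Constants in $O(\cdot)$ depend only on $B$ and $C$. The symbol $o(1)$ refers to $M\to\infty$ with $\gamma$ fixed.

*Step 1: a sequence of moves.* A *move* is either the identity, called *idle*, or a matrix $(I+sD)^{\pm1}$ with $s>0$ and $D\in\{B,C\}$.

Consider the span of the vectors $ge$, where $g$ is a product of at most $k$ factors $I+\gamma B$ or $I+\gamma C$. This span grows strictly with $k$ until it is invariant under $B$ and $C$, and then it is $\mathbb R^d$. Hence there are products $g_1,\dots,g_d$, each with fewer than $d$ factors, such that $g_1e,\dots,g_de$ is a basis.

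Next, let
$$\Gamma=(I+\varepsilon B)(I+\varepsilon C)(I+\varepsilon B)^{-1}(I+\varepsilon C)^{-1}=\exp(\varepsilon^2J)+O(\varepsilon^3).$$
Since $\exp(\varepsilon^2J)$ is orthogonal and $M\varepsilon^3=O(\varepsilon)$, we have
$$\Gamma^m=\exp(m\varepsilon^2J)+O(\varepsilon),\qquad 0\le m\le M. \tag{4}$$

Let $W$ be the following sequence of moves:

- $L$ idle moves;
- for $r=1,\dots,d$: the moves that apply $g_r$, then $L$ idle moves (the *$r$th run*), then the moves that undo $g_r$;
- $M$ repetitions of the four moves that apply $\Gamma$;
- $L$ idle moves.

Its length is $K_0=4M+(d+2)L+O(1)$. Let $G_1,\dots,G_K$ be the sequence $W$, followed by the single move $I+\varepsilon B$, followed by $W$ again. Thus $K=2K_0+1$.

Take $P_0$ within $\varepsilon$ of $e$, and set $P_k=G_kP_{k-1}$. We choose $P_0$ so that $P_K\neq P_0$, and so that $P_k'(D-I)P_k\ne0$ for all $k$ and both $D\in\{B,C\}$. This excludes only finitely many proper algebraic sets, because $|G_K\cdots G_1|=|I+\varepsilon B|>1$ and $B,C\ne I$.

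By (4), $P_{K_0+1}=-P_0+O(\varepsilon)$, and all partial products of $W$ are $O(1)$. Therefore
$$P_{k+K_0+1}=-P_k+O(\varepsilon)\qquad(0\le k\le K_0). \tag{5}$$
After $m$ repetitions of $\Gamma$ in the first copy of $W$, the vector is $e(\pi m/M)+O(\varepsilon)$. The other parts of $W$ take a fraction $O(\gamma)+o(1)$ of the moves, and they displace the vector by $O(\gamma)$. Together with (5), this gives
$$P_k=e(2\pi k/K)+O(\gamma)+o(1)\qquad(0\le k\le K). \tag{6}$$

*Step 2: the tensions.* Let $N=4K+1$. Move $k$ is assigned the four edges $4k-4,\dots,4k-1$, whose middle vertex is $j=4k-2$.

- If the move is idle, all four tensions are $P_k$.
- If $G_k=I+sD$, they are $P_{k-1},P_{k-1},P_{k-1},P_k$. Mark $j$ with $D_j=D$, $\varepsilon_j=s$ and $t(j)=j+1$.
- If $G_k=(I+sD)^{-1}$, they are $P_{k-1},P_k,P_k,P_k$. Mark $j$ with $D_j=D$, $\varepsilon_j=s$ and $t(j)=j-1$.

The last edge has tension $P_K$. Property 3 holds by construction. Property 5 holds for large $M$, since the tensions include the vectors $g_rP_0$.

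*Step 3: the lengths.* Each edge points along its tension. In a move that is not idle, give the first two edges length $1$ and the last two a common length $1\pm\varepsilon$. The two edges at the marked vertex are parallel, and $q_j$ does not vanish in their direction. So one of the two signs gives property 4.

Give all other edges length $1$ for the moment. By (5), the edges then sum to $O(\varepsilon M)$. Now change the lengths of the $4L$ edges of the $r$th run in the first copy of $W$ to $1+s_r$, for $r=1,\dots,d$. This adds
$$4L\sum_rs_r\,\frac{g_rP_0}{\|g_rP_0\|}$$
to the sum. The unit vectors here converge to a basis as $M\to\infty$. Hence the sum can be made exactly zero with $s_r=o(1)$, and the polygon closes.

Edges $2k$ and $2k+1$ have equal lengths for $0\le k<2K$, and the last edge has length $1$. Put $\ell_i=\frac14$ for $i=0,2,\dots,4K$, and $\ell_i=\frac12\|u_i\|^2-\frac14$ for the remaining $i$. Properties 1 and 2 now follow from (6) and the idle moves at both ends, on taking first $\gamma$ small and then $M$ large. □

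### 4.2 The Convergence Criterion

**Theorem 1.** *Let $\mathcal H$ be a nonempty family of symmetric positive definite $d\times d$ matrices. Consider Gaussian DMS (2) on finite weighted sample sets with bandwidths in $\mathcal H$. The following are equivalent.*

- *(a) $\mathcal H$ is aligned.*
- *(b) Every sample set converges to one point, with order at least three.*
- *(c) Every sample set stays bounded.*
- *(d) No sample set is a glider.*

*Proof.* Propositions 1 and 2 give (a)⇒(b), and (b)⇒(c)⇒(d) is clear. Suppose that $\mathcal H$ is not aligned. We construct a glider using the inverse bandwidths $I,B,C$ of Lemma 1.

Split $\mathbb R^d$ orthogonally into minimal common invariant subspaces of $B$ and $C$. On at least one of them, $B$ and $C$ do not commute. If the samples and $v$ lie in that subspace, then (3) involves only the restricted matrices and the masses. The masses can be set freely through the weights. We may therefore assume that Lemma 2 applies.

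Choose $0<\alpha\le1\le\beta$ with $\alpha I\preceq B,C\preceq\beta I$, and an integer $\rho$ with $\rho^2\ge\beta+2$. Take the polygon of Lemma 2 with $\eta<\min(0.03,\alpha/4)$ sufficiently small and $T$ sufficiently large, both in terms of $\alpha,\beta,\rho$.

*Step 1: separation.* Let vertices $i,j$ be at cyclic distance $r$. By property 1,
$$\|y_i-y_j\|\ge\frac{\sin(\pi r/N)}{\sin(\pi/N)}-\eta r\ge0.6\,r. \tag{7}$$
We claim that if $r\ge2$, $D\in\{I,B,C\}$, and $u$ is either edge at $j$, then
$$\|y_i-y_j\|_D^2\ge\|u\|_D^2+\alpha. \tag{8}$$
For $r$ above some $r_0(\alpha,\beta)$, this follows from (7). For $2\le r\le r_0$, the vector $y_i-y_j$ is arbitrarily close to $\pm ru$ once $\eta$ is small and $T$ is large. The left side of (8) then exceeds $\|u\|_D^2$ by at least $2\alpha$.

*Step 2: the heavy vertex.* Delete the vertices $\pm1,\dots,\pm(\rho-1)$, and reset $\ell_0=\frac12\rho^2-\frac14$. The two edges at vertex $0$ now have length $\rho$, and we keep their tensions. Call the remaining vertices *sites* and number them consecutively, starting from the heavy site $0$.

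The sites form a cycle of odd length. Properties 3–5 and the relations $\ell_i+\ell_{i+1}=\frac12\|u_i\|^2$ still hold. For distinct non-adjacent sites $i,j$, we have
$$\ell_i+\ell_j<\tfrac12\|y_i-y_j\|^2, \tag{9}$$
and, if $j$ is marked,
$$\ell_i-\ell_{t(j)}+\tfrac12\|y_{t(j)}-y_j\|^2_{D_j}<\tfrac12\|y_i-y_j\|^2_{D_j}. \tag{10}$$

When neither site is $0$, both inequalities follow from (8), property 1 and $2\eta<\alpha/2$. Suppose that $i=0$. If $j$ was within $T$ steps of $0$ in the original polygon, then it is unmarked, $\ell_0+\ell_j=\rho^2/2$, and $\|y_0-y_j\|\ge\rho+1$. Otherwise $\|y_0-y_j\|\ge0.6\,T$, and both inequalities hold because $T$ is large. The case $j=0$ of (9) follows by symmetry.

Finally, the choice of $\rho$ gives
$$0<\ell_i<\ell_0\quad(i\ne0),\qquad 2\ell_j+\tfrac12q_j(y_{t(j)}-y_j)<2\ell_0\quad(j\text{ marked}). \tag{11}$$

*Step 3: the samples.* Keep $y_0$, the marks and the numbers $\varepsilon_j$ fixed. Regard the other $y_i$, all the $\tau_i$, and a vector $V$ as a variable $z$. Let $z^*$ be the value just constructed, with $V^*=p_0-p_{-1}\ne0$.

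Because the cycle is odd, the equations $\ell_i+\ell_{i+1}=\frac12\|u_i\|^2$ determine the $\ell_i$ as continuous functions of $z$. Thus (9)–(11) and property 4 hold on a compact neighborhood $U$ of $z^*$. We take $U$ so small that $V\ne0$ and all $\tau_i>0$ on it.

For a large scale $R$, define $a_i>0$ by
$$a_ia_{i+1}e^{-R^2\|u_i\|^2/2}=\tau_i.$$
Again the solution is unique, and $\log a_i=R^2\ell_i+O(1)$ uniformly on $U$. Put
$$b_j=\varepsilon_ja_j\,e^{R^2q_j(y_{t(j)}-y_j)/2}$$
at marked sites, and $b_j=0$ elsewhere.

At each point $Ry_j$, place a sample with inverse bandwidth $I$ and mass $a_j$. If $j$ is marked, place there a second sample with inverse bandwidth $D_j$ and mass $b_j$. Samples at the same point have the same equation (3). Set $v=RV/a_0^2$. After multiplication by $a_i/R$, equation (3) at site $i$ becomes $\Phi_i^R(z)=0$, where
$$\Phi_i^R(z)=\sum_jM_{ij}\Big(y_j-y_i-\frac{V}{a_0^2}\Big),$$
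$$M_{ij}=a_ia_je^{-R^2\|y_i-y_j\|^2/2}I+a_ib_je^{-R^2\|y_i-y_j\|^2_{D_j}/2}D_j.$$

As $R\to\infty$, the following limits hold uniformly on $U$.

- If $i\ne j$ are not adjacent, then $M_{ij}\to0$. This follows from (9) and (10), using $\ell_j+\ell_{t(j)}=\frac12\|y_{t(j)}-y_j\|^2$.
- If $i,j$ are joined by an edge with number $\tau$, the first term of $M_{ij}$ is $\tau I$. For marked $j$, the second is
$$\tau\varepsilon_j\,e^{-R^2[q_j(y_i-y_j)-q_j(y_{t(j)}-y_j)]/2}D_j.$$
Hence $M_{ij}\to\tau E_{ij}$ by property 4.
- By (11), $a_0\to\infty$ and $M_{ii}/a_0^2\to0$ for $i\ne0$. Also, $M_{00}/a_0^2=I$.

Thus $\Phi^R$ converges uniformly to the smooth map $\Phi$ given by
$$\Phi_i=E_{i,i+1}p_i-E_{i,i-1}p_{i-1}\quad(i\neq0),\qquad\Phi_0=p_0-p_{-1}-V.$$
By property 3, $\Phi(z^*)=0$.

*Step 4: an exact solution.* We show that the derivative of $\Phi$ at $z^*$ is onto. Prescribe variations of all the $\Phi_i$. Starting from $\dot p_0=0$, the equations with $i\ne0$ determine $\dot p_1,\dot p_2,\dots$ in turn. The equation with $i=0$ then determines $\dot V$.

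Since the $p_i$ span $\mathbb R^d$, we can choose the $\dot\tau_i$ so that the vectors
$$\dot u_i=\frac{\dot p_i}{\tau_i}-\frac{\dot\tau_i\,p_i}{\tau_i^2}$$
sum to zero. They then come from a variation of the sites, as required.

Restrict $\Phi$ to an affine subspace through $z^*$ on which it is a local diffeomorphism. Let $\Psi$ be its inverse on a small closed ball around $0$, with values in $U$. For large $R$, the continuous map $s\mapsto s-\Phi^R(\Psi(s))$ sends this ball into itself. By Brouwer's theorem it has a fixed point, so $\Phi^R$ has a zero in $U$. This zero solves (3) with $v\ne0$. □

***Remark*:** No minimum amount of anisotropy is needed. For every $0<\delta<1$, there is a glider with the three bandwidths
$$\begin{pmatrix}1&0\\0&1\end{pmatrix},\qquad\begin{pmatrix}1+\delta&0\\0&1-\delta\end{pmatrix},\qquad\begin{pmatrix}1&\delta\\\delta&1\end{pmatrix},$$
although any two of them guarantee convergence. These gliders use many samples with very unequal weights, and we do not claim that they are stable.

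## 5 Stable Gliders with Few Samples

Here we use elongated kernels to obtain gliders that are unweighted, small and stable. The *shape* of a sample set is its class modulo translations. DMS induces a smooth map on shapes. A fixed point is called *attracting* if the Jacobian there has spectral radius below one. We need a standard singular perturbation lemma.

**Lemma 3.** *Consider the map $(S,\psi)\mapsto(S+\delta f(S,\psi,\delta),\,G(S,\psi,\delta))$, where $f$ and $G$ are smooth up to $\delta=0$. Suppose that at $(S^*,\psi^*,0)$ we have $f=0$ and $G=\psi^*$, that $G_\psi$ has spectral radius below one, and that all eigenvalues of*
$$\Lambda=f_S+f_\psi(I-G_\psi)^{-1}G_S$$
*have negative real part. Then, for small $\delta>0$, the map has an attracting fixed point within $O(\delta)$ of $(S^*,\psi^*)$.*

*Proof.* The Jacobian of $(f,G-\psi)$ is invertible, since $G_\psi-I$ and its Schur complement $\Lambda$ are. The implicit function theorem gives the fixed point. Replace $\psi$ by $\psi-(I-G_\psi)^{-1}G_SS$, with the derivatives evaluated at $(S^*,\psi^*,0)$. The Jacobian of the map at the fixed point becomes
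$$\begin{pmatrix}I+\delta\Lambda+O(\delta^2)&O(\delta)\\O(\delta)&G_\psi+O(\delta)\end{pmatrix}.$$
Choose norms in which $\|I+\delta\Lambda\|\le1-c\delta$, with $c>0$, and $\|G_\psi\|<1$. For small $\delta$, the matrix is a contraction in the norm $\max(\|S\|,\delta^{-1/2}\|\psi\|)$. □

Note that $\Lambda$ is the derivative of $f$ along the branch $\psi=G(S,\psi,0)$.

**Theorem 2.** *Let $n=3$ if $d\ge3$, and $n=4$ if $d=2$. There is a nonempty open set of positions and bandwidth matrices for $n$ unweighted samples on which Gaussian DMS satisfies*
$$x_i^{(t)}=\bar x_i+tv+O(\theta^t),\qquad v\ne0,\quad0<\theta<1.$$
*The vectors $\bar x_i$ and $v$ depend on the input. Two samples always converge.*

*Proof.* The last statement follows from Proposition 2, since any two matrices are aligned. For the rest, it suffices to find one glider whose shape is attracting. Such a fixed point persists under small changes of the bandwidths, and so does its nonzero velocity. Nearby shapes converge to it geometrically. The displacement in one iteration is a smooth function of the shape, and summing the displacements gives the formula.

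*Three samples in $\mathbb R^3$.* Write $x=(\xi,h)\in\mathbb R^2\times\mathbb R$, and take indices modulo $3$. Let $n_1=(1,0)'$, $n_2=(0,1)'$ and $n_3=(-1,-1)'$. Define
$$\|(\xi,h)\|^2_{A_j}=\frac{\lambda_j}{\delta}(n_j'\xi-\delta ah)^2+(h-b\,n_{j-1}'\xi)^2+(n_{j-1}'\xi)^2,$$
where $(\lambda_1,\lambda_2,\lambda_3)=(16,1,1)$ and $b=11/4$. The number $a$ is chosen below. Since $|A_j|=\lambda_j/\delta$, we may cancel a common factor and take the masses to be $(4,1,1)$.

As coordinates on shapes, use the height differences together with
$$S=\sum_in_i'\xi_i,\qquad\zeta_i=n_{i+1}'(\xi_i-\xi_{i+1})/\delta.$$
Throughout, $j=i+1$. From $n_1+n_2+n_3=0$ we obtain
$$n_j'(\xi_j-\xi_i)=-\delta\zeta_i,\qquad n_i'(\xi_j-\xi_i)=-S-\delta\zeta_j. \tag{12}$$
Put $e_i=h_j-h_i+bS$, so that $\sum e_i=3bS$.

We work near a point with $S>0$. By (12), $k_{i,i-1}$ and all its derivatives are exponentially small in $1/\delta$. The corresponding terms therefore extend smoothly by zero to $\delta=0$. At $\delta=0$, we have $k_{ij}=m_i/\rho_i$, where
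$$\rho_i=\rho_i^0\,e^{(e_i^2+S^2)/2},\qquad(\rho_1^0,\rho_2^0,\rho_3^0)=(4,1,\tfrac14).$$

Describe the displacement of sample $i$ by its height $v_i$, its $n_i$-component $\delta P_i$, and its $n_j$-component $\delta Q_i$. Up to exponentially small terms, these minimize
$$\begin{aligned}
&\lambda_i\delta(P_i-av_i)^2+\big(v_i+b\delta(P_i+Q_i)\big)^2+\delta^2(P_i+Q_i)^2\\
&+\frac{k_{ij}}{m_i}\Big[\lambda_j\delta\big(Q_i+\zeta_i-a(v_i-h_j+h_i)\big)^2+\big(v_i-e_i-b\delta(P_i+\zeta_j)\big)^2+\big(S+\delta(P_i+\zeta_j)\big)^2\Big].
\end{aligned}$$
Divide the stationarity equations for $P_i$ and $Q_i$ by $\delta$. The resulting linear system is smooth in $\delta$ and invertible at $\delta=0$. There its solution is
$$v_i=\frac{e_i}{1+\rho_i},\qquad P_i=av_i-\frac{2bv_i+S/\rho_i}{\lambda_i},\qquad Q_i+\zeta_i=a(v_i-h_j+h_i)-\frac{b\rho_iv_i}{\lambda_j}. \tag{13}$$
The update is
$$S^+=S+\delta\sum_iP_i,\qquad h_i^+=h_i+v_i,\qquad\zeta_i^+=\zeta_i+Q_i-P_j.$$
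This has the form in Lemma 3, with $\psi$ consisting of the height differences and $\zeta$. At $\delta=0$, the new value of $\psi$ does not depend on $\zeta$.

The formulas (13) are analytic also at $S=0$. At $S=0$ with equal heights, the linearized height update is
$$h_i^+=h_i+\frac{h_{i+1}-h_i}{1+\rho_i^0}.$$
Its matrix is stochastic and primitive, so it has spectral radius below one on height differences. Hence, for small $S$, there is an analytic branch of attracting fixed points $\psi$. Along it, all $v_i$ have a common value $v_0$, and
$$v_0=\frac{3bS}{3+\sum\rho_i},\qquad e_i=(1+\rho_i)v_0=(1+\rho_i^0)S+O(S^2).$$
Here we used $3b=33/4=3+\sum\rho_i^0$. The $e_i$ and $\rho_i$ on this branch do not depend on $a$. By (13),
$$\sum_iP_i=v_0\Big[3a-2b\sum_i\frac1{\lambda_i}-\frac{F(S)}{3b}\Big],\qquad F(S)=\Big(3+\sum_i\rho_i\Big)\sum_i\frac1{\lambda_i\rho_i}. \tag{14}$$

We have $\rho_i=\rho_i^0(1+\mu_iS^2/2+O(S^3))$, where $\mu_i=1+(1+\rho_i^0)^2$. Thus $(\mu_1,\mu_2,\mu_3)=(26,5,41/16)$, and the coefficient of $S^2/2$ in $\log F(S)$ is
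$$\frac{104+5+41/64}{33/4}-\frac{26/64+5+41/4}{1/64+1+4}>12-4>0.$$
So $dF/dS>0$ at every sufficiently small $S^*>0$. Fix such an $S^*$, and choose $a$ so that the bracket in (14) vanishes there. Then
$$\Lambda=-\frac{v_0}{3b}\frac{dF}{dS}(S^*)<0.$$
Lemma 3 gives an attracting shape. Its velocity is $(0,0,v_0)'+O(\delta)$, which is nonzero.

*Three samples in $\mathbb R^d$, $d>3$.* Replace $A_j$ by $A_j\oplus I$, and set the new coordinates to zero. The $k_{il}$ depend on the new coordinates only to second order. These coordinates are updated by the positive stochastic matrix $(k_{il}/\sum_rk_{ir})$, which contracts differences. The shape therefore remains attracting.

*Four samples in $\mathbb R^2$.* Take indices modulo $4$, again with $j=i+1$. Let $n_i=(-\sigma_i,1)'$, and define
$$A_i=\frac{\lambda_i}{\delta}n_in_i'+\kappa_i\begin{pmatrix}1&0\\0&0\end{pmatrix},$$
$$(\sigma_i)=(0,1,3,2),\qquad(\kappa_i)=(1,\tfrac1{18},1,\tfrac1{18}),\qquad(\lambda_i)=(1,\lambda,1,\lambda),\qquad\lambda^2=54e^{-1/4}.$$
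The masses can be taken as $m_i=\sqrt{\lambda_i\kappa_i}$. Use the coordinates $c_i=n_i'x_i$ and $\zeta_i=n_j'(x_i-x_j)/\delta$. We work near the values of $c_i$ given by the points
$$(0,0),\quad(3,3),\quad(4,6),\quad(1,0).$$
At these points, $n_l'(x_i-x_l)=0$ exactly when $l\in\{i,i+1\}$. The other interactions are exponentially small, as before.

Write the displacement of $x_i$ as $\delta W_i$, and let $s_i$ be the first coordinate of $x_j-x_i$. The equation for $W_i$ is smooth up to $\delta=0$, where it reads
$$m_i\lambda_i(n_i'W_i)\,n_i+k_{ij}\lambda_j(n_j'W_i+\zeta_i)\,n_j=k_{ij}\kappa_js_i\,(1,0)',\qquad k_{ij}=m_je^{-\kappa_js_i^2/2}.$$
Since $n_i-n_j=(\sigma_j-\sigma_i,0)'$, we obtain
$$c_i^+=c_i+\delta\big(\varphi_i+O(\delta)\big),\qquad\varphi_i=\frac{m_j\kappa_js_ie^{-\kappa_js_i^2/2}}{m_i\lambda_i(\sigma_j-\sigma_i)}.$$
Moreover, $\zeta_i^+=\zeta_i+n_j'W_i-n_j'W_j$ does not depend on $\zeta$ at $\delta=0$.

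At the four points, $(s_i)=(3,1,-3,-1)$. The choice of $\lambda$ makes all $\varphi_i$ equal to $\nu=\frac16\sqrt{\lambda/18}\,e^{-1/4}$. Also, $d\varphi_i/d|s_i|$ equals $\nu/6$ for odd $i$ and $0$ for even $i$.

Apply Lemma 3 with $\psi=\zeta$ and
$$S=\big(-c_1+\tfrac32c_2-\tfrac12c_3,\ \ -\tfrac12c_1-c_3+\tfrac32c_4\big).$$
These are coordinates for $c$ modulo translations, and $S=(s_1,-s_3)$ at $\delta=0$. We find $f=0$, $G_\psi=0$, and
$$\Lambda=-\frac\nu6\begin{pmatrix}1&1/2\\1/2&1\end{pmatrix}.$$
So there is an attracting shape. Its velocity is $\delta\nu(0,1)'+O(\delta^2)$, which is nonzero. □

For Gaussian data and a fixed bandwidth, the covariance $\Sigma^{(t)}$ of the samples satisfies $|\Sigma^{(t)}|\to0$ [1, Proposition 2]. With variable bandwidths, a finite sample set can do the opposite.

**Corollary 1.** *There is a nonempty open set of positions and bandwidth matrices for four unweighted samples in $\mathbb R^3$ on which $|\Sigma^{(t)}|/t^2$ tends to a positive limit.*

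*Proof.* Take the three-sample glider above, with $\delta$ small and fixed. By (12), the points $\xi_i$ form a nondegenerate triangle, also in the limit $\delta\to0$. The velocity $v$ is vertical up to $O(\delta)$. So $v$ is not parallel to the plane through the three samples.

Choose a ball around the glider's shape, in a suitable norm, on which the shape map is a contraction and the displacement of $x_1$ is within $\|v\|/4$ of $v$. Add a fourth sample with bandwidth $I$, and put
$$r_t=v'(x_1^{(t)}-x_4^{(t)})/\|v\|.$$
Suppose that the shape of the first three samples is in the ball and that $r_t$ is large. The fourth sample then alters their update by $O(e^{-cr_t^2})$, for some $c>0$. Its own displacement obeys the same bound.

If $r_0$ is large, induction shows that the shape stays in the ball and that $r_t\ge r_0+t\|v\|/2$. The perturbations thus decay faster than geometrically. Hence $x_4^{(t)}$ converges, and $x_i^{(t)}-tv$ converges for $i\le3$ to a translate of the glider.

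The volume of the tetrahedron formed by the samples is therefore asymptotic to a positive multiple of $t$. For four points in $\mathbb R^3$, $|\Sigma^{(t)}|$ is a fixed multiple of the squared volume. All the conditions used persist under small changes of the positions and bandwidths. □

## 6 Conclusions

We have studied Gaussian dynamic mean shift when each sample keeps its own bandwidth matrix. Standard mean shift stays bounded for all such bandwidths. The dynamic algorithm stays bounded for all finite weighted sample sets exactly when the bandwidths are diagonal in a common coordinate system, and it then converges with order at least three. Scalar and diagonal bandwidths are therefore safe. Full matrices are not: three unweighted samples in a three-dimensional feature space can escape to infinity, and small perturbations do not stop them.

The results do not cover bandwidths that are re-estimated during the iterations. We also leave open whether stable gliders exist for bandwidths arbitrarily close to the identity, and whether three samples can escape in the plane.
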